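\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{Homogeneous Samples and Coordination\\ in Games with Many Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
When agents best respond to random samples of their opponents, stable miscoordination in two-action games requires unequal sample sizes. We ask how general this principle is. Throughout, agents in the same population share a sample size of at least two and a fixed tie-breaking rule. In symmetric pure coordination games with any number of actions, play converges to a pure equilibrium from almost every initial state. In every finite supermodular game, with ties broken upward, all mixed stationary states are unstable, and the distance from the pure equilibria vanishes on average over time and initial states. Almost every trajectory converges under an order condition that holds, for instance, for two players with linearly ordered actions. Outside these classes the principle can fail: in an open set of three-action coordination games with sample size three, every interior trajectory converges to a stable state with miscoordination.
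\end{abstract}

\section{Introduction}

Does a population that learns from small samples end up with a convention? \citet{AHS} gave a striking answer for two-action coordination games. When the agents in each population all draw the same number $k\ge2$ of observations, miscoordination is unstable. When small and large samples coexist, it can be stable. This suggests that lasting miscoordination is caused by differences in information across agents, and not by the noise in each agent's information.

Their proof of the first statement counts the fixed points of a function of one variable, and it stops at two actions. With more actions and equal sample sizes, they establish the local stability of certain pure equilibria. This leaves room for stable mixed states and for cycles. The known global convergence theorems for these dynamics \citep{Sandholm,OST} concern games in which a single equilibrium attracts all interior states, so they do not apply when several conventions are stable. This paper studies the global behavior of the dynamics in two standard many-action models of coordination: pure coordination games and supermodular games.

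\paragraph{Highlights of the Model}
Agents in large populations are gradually replaced. Each newcomer observes a random sample of her opponents' actions and adopts a best response to it, breaking ties by a fixed rule. Samples are \emph{homogeneous}: everyone in a given population has the same sample size, which is at least two.

\paragraph{Main Results}
Theorem \ref{thm1} concerns symmetric pure coordination games, in which two players earn $u_m>0$ if both choose action $m$, and zero if their choices differ. For any number of actions, any payoffs and any common sample size $k\ge2$, play converges to a pure equilibrium from almost every initial state. This holds with one population and with two.

The reason is a counting fact. Each of the $M$ actions has a quota, the fewest times it can appear in a sample and still be chosen, and the quotas add up to at least $k+M-1$. This is just enough to make the dynamics expand a suitable finite volume on the set of states that fail to converge. Since that set is mapped onto itself, its volume is zero.

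Theorem \ref{thm2} concerns all finite supermodular games, with any number of players and with ties broken in favor of the largest action. Every mixed stationary state is unstable. Moreover, the distance from the set of pure equilibria, averaged over time and over initial states, tends to zero. If the pure stationary states that are not asymptotically stable are totally ordered, then almost every trajectory converges to a pure equilibrium. This condition holds for all sample sizes when actions are linearly ordered and there are two players or a single population. It also holds for large samples whenever the pure equilibria are strict.

Here the reason is that, with homogeneous samples, all variation in the newcomers' choices comes from what they observe. So if their choices vary, single observations must often be decisive. Under complementarities all decisive observations push in the same direction, and small shifts in behavior are amplified.

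Theorem \ref{thm3} shows that some structure is needed. For every $k\ge3$ there is an open set of symmetric three-action coordination games in which a single population with sample size $k$ miscoordinates forever, from every interior initial state. For $k=3$ it converges to an asymptotically stable state in which about $63\%$ of the matches fail.

\paragraph{Extensions and Insights}
The necessity of heterogeneity thus extends far beyond two actions, but it does not extend to all coordination games. In the two classes above, homogeneous samples also exclude stable cycles that stay away from the pure equilibria. We do not settle asymmetric pure coordination games with three or more actions, or almost-everywhere convergence in supermodular games that violate the order condition.

\paragraph{Structure}
Section \ref{sec:pure} treats pure coordination games. Section \ref{sec:general} treats supermodular games and gives the counterexample. Sections \ref{sec:disc}--\ref{sec:conc} contain a discussion, the related literature and a conclusion. Complete proofs are in Appendix \ref{app}.

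\section{Symmetric Pure Coordination Games}\label{sec:pure}

\subsection{Baseline Model}
There are $M\ge2$ actions. Two players who both choose $m$ earn $u_m>0$ each, and players who choose differently earn zero. A sample of size $k\ge2$ is a vector $z$ of nonnegative integers with sum $k$, where $z_m$ counts the observations of $m$. An agent with sample $z$ chooses the action $g(z)$ that maximizes $u_mz_m$. Ties go to the lowest label; the labeling is arbitrary. The chosen action always appears in the sample.

\subsection{Evolutionary Dynamics}
A state of a population is a point $p$ in the simplex $\Delta$ of distributions over actions. Its vertices $e_1,\dots,e_M$ are the pure states. The share of newcomers who choose $m$ is
\begin{equation}\label{eq:w}
w_m(p)=\sum_{z:\,g(z)=m}\frac{k!}{z_1!\cdots z_M!}\,p_1^{z_1}\cdots p_M^{z_M}=p_mf_m(p),
\end{equation}
where $f_m$ is a polynomial. The \emph{one-population dynamics} are
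\begin{equation}\label{eq:one}
\dot p=F(p):=w(p)-p,\qquad\text{that is,}\qquad \dot p_m=p_m\bigl(f_m(p)-1\bigr).
\end{equation}
If the two roles are filled from separate populations that sample each other, we obtain the \emph{two-population dynamics}
\begin{equation}\label{eq:two}
\dot p=w(q)-p,\qquad \dot q=w(p)-q.
\end{equation}
A state is \emph{pure} if each population plays a single action, and \emph{mixed} otherwise. A stationary state is \emph{unstable} if it is not Lyapunov stable. ``Almost every'' refers to Lebesgue measure on the state space.

\subsection{Preliminary Analysis and an Example}
Fix a set $S$ of at least two actions, and consider the samples that contain only actions from $S$. The \emph{quota} $n_m$ of $m\in S$ is the least value of $z_m$ among such samples with $g(z)=m$. For example, if $u=(5,4,3)$ and $k=5$, the quotas of the three actions are $(2,2,3)$.

\begin{lem}\label{lem:quota}
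The quotas satisfy $\sum_{m\in S}(n_m-1)\ge k-1$, and $n_m<k$ for some $m\in S$.
\end{lem}

\begin{proof}
Rank the pairs $(m,y)$, where $m$ is an action and $y$ a count, by $u_my$, with ties going to the lower label. Write $\prec$ for this ranking. Let $(r,n_r)$ be the lowest of the pairs $(m,n_m)$, $m\in S$. Take a sample $z$ from $S$ with $g(z)=r$ and $z_r=n_r$. For every other $m\in S$ we have $(m,z_m)\prec(r,n_r)\prec(m,n_m)$, so $z_m\le n_m-1$. Summing gives $k\le1+\sum_{m\in S}(n_m-1)$. For the second claim, consider the action chosen at any sample that contains two different actions from $S$.
\end{proof}

The lemma already shows that an interior stationary state of \eqref{eq:one} is unstable. There $w_m=p_m$. Every monomial of $w_m$ has degree at least $n_m$ in $p_m$, so $\partial w_m/\partial p_m\ge n_m$, strictly if $n_m<k$. Hence the trace of the Jacobian of $w$ exceeds $k+M-1$. One eigenvalue equals $k$ and corresponds to changing the total mass. The other $M-1$ eigenvalues therefore have an average greater than one.

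\subsection{Homogeneity and Global Coordination}

\begin{thm}\label{thm1}
Fix a symmetric pure coordination game and a common sample size $k\ge2$. Under both \eqref{eq:one} and \eqref{eq:two}, the initial states from which play converges to an asymptotically stable pure equilibrium form an open set of full measure. In particular, every mixed stationary state is unstable.
\end{thm}

\begin{proof}[Sketch of proof]
Measure volume with the density $1/(p_1\cdots p_M)$. Lemma \ref{lem:quota}, applied to each face of the simplex, shows that this volume grows on average along all recurrent behavior other than rest at a vertex. The total volume is infinite, so this is not yet a contradiction. We therefore raise the exponents of the density slightly, which makes the volume finite. A single action invades every unstable vertex, and raising its exponent the most makes volume grow at these vertices as well. The set of states that do not converge to a stable vertex is then both invariant and expanded, so it is null. Two populations approach each other exponentially fast, which lets us reuse the same volume. See Appendices \ref{app:one} and \ref{app:two}.
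\end{proof}

\section{General Coordination Games}\label{sec:general}

\subsection{Supermodular Games}
There are finitely many populations. Population $i$ has a finite lattice $A_i$ of at least two actions. Each of its agents faces a fixed list of opponents, and each position in the list is filled from a specified population. This covers $N$-player games with one population per player, and symmetric $N$-player games played in a single population. The payoff from action $a\in A_i$ against the opponents' profile $b$ is $u_i(a,b)$. The game is \emph{supermodular} if each $u_i$ is supermodular in $a$ and has increasing differences in $(a,b)$. Examples include all two-player two-action coordination games, symmetric or not, and minimum-effort games with any number of players and effort levels.

\subsection{Evolutionary Dynamics}
A state is a point $p=(p_i)$ of $X=\prod_i\Delta(A_i)$. A newcomer in population $i$ receives $k_i\ge2$ independent \emph{observations} $b^1,\dots,b^{k_i}$. Each observation consists of one independent \emph{draw} for each opponent position. She plays the largest maximizer $g_i(b^1,\dots,b^{k_i})$ of $\sum_ru_i(a,b^r)$. By the monotonicity theorem of \citet{Topkis}, this maximizer exists and is nondecreasing in every draw. It does not depend on the order of the observations. If $w_i(p)$ denotes its distribution, the dynamics are
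\begin{equation}\label{eq:gen}
\dot p_i=w_i(p)-p_i.
\end{equation}
Let $p(t;x)$ be the solution starting at $x$, and let $\mathcal E$ be the set of pure stationary states. We identify a pure state with its action profile. Every element of $\mathcal E$ is a Nash equilibrium.

\subsection{Homogeneity and Unstable Miscoordination}

\begin{thm}\label{thm2}
Fix a finite supermodular game and sample sizes $k_i\ge2$. The dynamics \eqref{eq:gen} have the following properties.
\begin{enumerate}
\item Mixing vanishes on average:
\[
\lim_{T\to\infty}\int_X\frac1T\int_0^T\dist\bigl(p(t;x),\mathcal E\bigr)\,dt\,dx=0.
\]
In particular, almost every trajectory has a limit point in $\mathcal E$, and every mixed stationary state is unstable.
\item Suppose that the elements of $\mathcal E$ that are not asymptotically stable, if any, are totally ordered. Then play converges from almost every initial state to an asymptotically stable pure Nash equilibrium.
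\end{enumerate}
\end{thm}

\begin{proof}[Sketch of proof]
Shift the initial state slightly upward, and follow the effect on the share $P$ of agents who play in a given upper set of actions. An inequality for Boolean functions (Lemma \ref{lem:boolean}) implies that this effect always remains at least a fixed multiple of
\[
\max\{P(1-P),\,K|\dot P|\},
\]
for a suitable constant $K$. The multiple must eventually improve along any recurrent behavior other than rest at a pure state. But the effect is bounded on average over initial states, because shares lie in $[0,1]$. This gives Part 1. For Part 2, it remains to exclude trajectories that linger near unstable pure equilibria. If these are ordered, then some share grows exponentially on average along such a trajectory, which is impossible. See Appendices \ref{app:bool}--\ref{app:part2}.
\end{proof}

\begin{cor}\label{cor}
In a finite supermodular game with sample sizes $k_i\ge2$, play converges to a pure Nash equilibrium from almost every initial state in each of the following cases:
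\begin{enumerate}
\item actions are linearly ordered, and there are two players or a single population;
\item the pure Nash equilibria are totally ordered, as in minimum-effort games;
\item all pure Nash equilibria are strict, and all sample sizes are sufficiently large.
\end{enumerate}
\end{cor}

\subsection{Stable Miscoordination without Heterogeneity}
Consider the symmetric game in Table \ref{tab}. Each action is the unique best response to itself, and both players strictly prefer every coordinated outcome to every miscoordinated one. A best response to a mixed action always lies in its support, which is the total bandwagon property of \citet{KR}. What is special is that the costs of miscoordination are unequal in a cyclic way.

\begin{table}[h]
\centering
\caption{A Cyclic Coordination Game (Row Player's Payoffs)}\label{tab}
\medskip
\begin{tabular}{c|ccc}
 & $1$ & $2$ & $3$\\\hline
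$1$ & $k$ & $0$ & $k-1$\\
$2$ & $k-1$ & $k$ & $0$\\
$3$ & $0$ & $k-1$ & $k$
\end{tabular}
\end{table}

\begin{thm}\label{thm3}
Let $k\ge3$. Consider the one-population dynamics with sample size $k$ and any deterministic tie-breaking rule, in any symmetric game whose payoffs are sufficiently close to those in Table \ref{tab}.
\begin{enumerate}
\item There is $c>0$ such that $\liminf_{t\to\infty}p_m(t)\ge c$ for every action $m$ and every interior initial state.
\item If $k=3$, there is an asymptotically stable interior state that attracts every interior initial state.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:three}. Up to a rotation of the labels, the stable state is approximately $(0.32,0.47,0.20)$, and the probability of miscoordination $1-\sum_mp_m^2$ is about $0.63$. The intuition is that one observation of the next action in the cycle is enough to make a newcomer leave a convention. Near a convention, the next action therefore grows at rate $k-1$, while the previous one dies out only at rate $1$.

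\section{Discussion}\label{sec:disc}

\subsection{The Role of Heterogeneity}
The proofs show where equal sample sizes are used. In Theorem \ref{thm1}, all agents must have the same quotas. In Theorem \ref{thm2}, the sensitivity of choices to observations is bounded below by the variance of choices \emph{within} a group of identical agents. Unequal sample sizes add variance \emph{between} groups, and this variance produces no sensitivity.

In a pure coordination game with distinct payoffs, suitable heterogeneity is also sufficient for stable miscoordination. Theorem 2 of \citet{AHS} implies that in a symmetric two-action game with unequal diagonal payoffs, some mixture of samples of size two and large samples has an asymptotically stable interior state. Apply this to the two best actions. No agent adopts an inferior action that she sees once alongside a better one. The shares of the other actions therefore decay exponentially near this state, and it remains asymptotically stable.

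\subsection{Other Decision Rules}
The proof of Theorem \ref{thm1} is unchanged if the scores $u_mz_m$ are replaced by any strictly increasing functions $v_m(z_m)$ with $v_m(0)=0$. This allows for nonlinear network effects. The proof of Theorem \ref{thm2} uses only that each $g_i$ is deterministic, nondecreasing and symmetric in the observations. It therefore covers any common inference procedure with these properties, although the pure stationary states of such a procedure need not be Nash equilibria.

\subsection{Open Cases}
Theorem \ref{thm1} assumes that the two players have the same payoffs and the same sample size. With three or more actions and conflicting preferences over conventions, the two populations need not approach each other, and our argument does not apply. We also do not know whether the order condition in Part 2 of Theorem \ref{thm2} can be dropped. Part 1 leaves open the possibility of ever slower cycling among incomparable unstable pure equilibria.

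\section{Related Literature}

\paragraph{Sampling Dynamics}
The model goes back to \citet{Sandholm} and \citet{OR}. \citet{Sandholm} and \citet{OST} prove almost global convergence to a single equilibrium under $p$-dominance and iterated $p$-dominance conditions. Our results need no dominance condition, and they do not say which equilibrium is reached. \citet{SC} allow general inference from samples, and \citet{Osawa} combines sampling with logit choice. The closest paper is \citet{AHS}. The instability statements in their Theorems 1 and 1$'$ are the two-action case of our Theorem \ref{thm2}. When all payoffs $u_m$ are equal, the rule of Section \ref{sec:pure} is, apart from tie-breaking, the plurality rule studied in distributed computing \citep{Becchetti}.

\paragraph{Instability of Mixed Behavior}
\citet{EE} show that mixed Nash equilibria of games with strict complementarities are unstable under a broad class of learning rules. Our mixed stationary states are typically not Nash equilibria, and the examples of \citet{AHS} show that complementarities alone do not make them unstable. \citet{HSa} prove almost global convergence of perturbed best-response dynamics in supermodular games, using the theory of strongly monotone systems of \citet{Hirsch}. Sampling dynamics need not be strongly monotone, and that theory does not show that limits are pure. \citet{AGR} prove convergence to strict equilibria in pure coordination games for the exponential weights algorithm.

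\paragraph{Methods}
Volume arguments are a classical tool for the replicator dynamics \citep{EA,RW}. Our treatment of the boundary uses average Lyapunov functions \citep{HSi}, in the invariant-measure form of \citet{Schreiber}. Lemma \ref{lem:quota} is the counting argument behind divisor methods of apportionment \citep{BY}. Lemma \ref{lem:boolean} is a quantitative form, for symmetric functions, of the inequalities of \citet{MS} and \citet{ES}. Links between decisive inputs and the fixed points of monotone two-state recursions on trees appear in \citet{JPS}; see \citet{MSS} for related continuous-time recursions.

\section{Conclusion}\label{sec:conc}
With a common sample size of at least two, sampling noise cannot sustain stable miscoordination in symmetric pure coordination games or in supermodular games, whatever the number of actions. In these games, stable miscoordination under sampling dynamics is evidence that agents differ. In other coordination games this inference is not valid, since a cyclic pattern of miscoordination costs can keep identical agents from ever settling on a convention.

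\appendix
\section{Appendix: Formal Proofs}\label{app}

The \emph{occupation measure} of a trajectory on $[0,T]$ is the distribution of its position at a uniformly random time in $[0,T]$. We use the standard fact that any weak limit of occupation measures, or of mixtures of them, as $T\to\infty$ is an invariant measure.

\begin{lem}\label{lem:avg}
Let $\Lambda$ be a compact invariant set, and let $H$ be continuous with $\int H\,d\mu>0$ for every invariant probability measure $\mu$ on $\Lambda$. Then there is $T>0$ such that $\int_0^TH(p(t))\,dt>0$ for every trajectory in $\Lambda$.
\end{lem}

\begin{proof}
Otherwise, for each $T$ there is an occupation measure on $[0,T]$ under which $H$ has nonpositive mean. A weak limit as $T\to\infty$ contradicts the hypothesis.
\end{proof}

\subsection{Proof of Theorem \ref{thm1} (One Population)}\label{app:one}
By \eqref{eq:one}, the dynamics define a flow $\Phi_t$ on $\Delta$. It preserves each set $\Delta_S$ of states whose support is exactly $S$.

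\emph{Step 1: Vertices.} At a vertex $e_r$ we have $f_r=1$. For $m\ne r$, we have $f_m(e_r)=k$ if $(m,1)\succ(r,k-1)$, and $f_m(e_r)=0$ otherwise. Call $e_r$ \emph{robust} if $f_m(e_r)=0$ for all $m\neq r$. Near a robust vertex $\dot p_m\le-p_m/2$ for all $m\ne r$, so the vertex is asymptotically stable. Let $\Lambda$ be the complement of the basins of attraction of the robust vertices. It is compact and invariant, and we must show that it is null.

Let $m^*$ be the action whose pair $(m^*,1)$ ranks highest among the pairs $(m,1)$. If $e_r$ is not robust, then $(m^*,1)\succ(r,k-1)\succeq(r,1)$, so $m^*\ne r$ and $f_{m^*}(e_r)=k$. Put $c_{m^*}=M$ and $c_m=1$ for $m\ne m^*$, and define
\[
G=\sum_mc_m(f_m-1).
\]
At every vertex in $\Lambda$ we have $G\ge M(k-1)-(M-1)\ge1$.

\emph{Step 2: Divergence.} On $\mathbb R^M$ we have $\sum_mw_m=(\sum_mp_m)^k$, so on $\Delta$ each column of the Jacobian of $w$ sums to $k$. Its trace on the tangent space $Z=\{v:\sum_mv_m=0\}$ is therefore $\sum_m\partial_mw_m-k$. Hence the divergence of $F$ on $\Delta$ is
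\begin{equation}\label{eq:div}
\dv F=D+\sum_m(f_m-1),\qquad\text{where}\quad D:=\sum_mp_m\partial_mf_m-(k-1).
\end{equation}
The polynomial $D$ vanishes at each vertex. Now let $p\in\Delta_S$ with $|S|\ge2$, and let $(n_m)$ be the quotas for $S$. For $m\notin S$ we have $p_m\partial_mf_m=0$. For $m\in S$, \eqref{eq:w} gives $p_m\partial_mf_m\ge(n_m-1)f_m$. This is strict if $n_m<k$, because $w_m$ contains the monomial $p_m^k$. By Lemma \ref{lem:quota},
\begin{equation}\label{eq:D}
D>\sum_{m\in S}(n_m-1)(f_m-1)\qquad\text{on }\Delta_S.
\end{equation}

\emph{Step 3: Invariant measures.} Let $\mu$ be an invariant probability measure. For $m\in S$ and every $T>0$,
\[
\int_{\Delta_S}(f_m-1)\,d\mu=\int_{\Delta_S}\frac{\log p_m(T)-\log p_m(0)}{T}\,d\mu .
\]
The integrand on the right is bounded uniformly in $T$. It tends to zero in measure, since $p_m(T)$ and $p_m(0)$ have the same distribution. So the left side is zero. By \eqref{eq:D}, $\int D\,d\mu\ge0$, with equality only if $\mu$ is concentrated on vertices.

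We claim that there is $\varepsilon>0$ such that
\begin{equation}\label{eq:pos}
\int(D+\varepsilon G)\,d\mu>0\quad\text{for every invariant probability measure $\mu$ on }\Lambda.
\end{equation}
If not, there are $\varepsilon_n\downarrow0$ and invariant $\mu_n$ on $\Lambda$ with $0\le\int D\,d\mu_n\le-\varepsilon_n\int G\,d\mu_n$. A weak limit $\mu$ is invariant and satisfies $\int D\,d\mu=0$ and $\int G\,d\mu\le0$. It is thus concentrated on the vertices in $\Lambda$, which contradicts Step 1.

\emph{Step 4: Volume.} Let $\nu$ be the measure on $\Delta$ with density $\rho(p)=\prod_mp_m^{\varepsilon c_m-1}$. It is finite and has the same null sets as Lebesgue measure. Along an interior trajectory, \eqref{eq:div} gives
\begin{equation}\label{eq:liou}
\dv F+\frac{d}{dt}\log\rho=\dv F+\sum_m(\varepsilon c_m-1)(f_m-1)=D+\varepsilon G.
\end{equation}
Take $T$ from Lemma \ref{lem:avg} with $H=D+\varepsilon G$. By Liouville's formula,
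\[
\nu(\Lambda)=\nu(\Phi_T\Lambda)=\int_\Lambda\exp\Bigl(\int_0^T(D+\varepsilon G)(\Phi_tp)\,dt\Bigr)d\nu(p).
\]
The integrand exceeds one and $\nu(\Lambda)<\infty$, so $\nu(\Lambda)=0$. Finally, a Lyapunov stable mixed state would have a neighborhood contained in $\Lambda$, which is impossible. \qed

\subsection{Proof of Theorem \ref{thm1} (Two Populations)}\label{app:two}
Let $|\cdot|$ be the $\ell^1$ norm and $\|\cdot\|$ the induced operator norm.

\emph{Step 1: Synchronization.} Let $N$ be a random sample of size $k-1$ from $p$, and define $g(N)$ by the same rule as before. Put
\[
L_{mn}(p)=k\bigl[\Pr(g(N+e_n)=m)-\Pr(g(N)=m)\bigr].
\]
Since $\partial_nw_m=k\Pr(g(N+e_n)=m)$, the matrix $L(p)$ agrees with the Jacobian of $w$ on $Z$. Its columns sum to zero. Its off-diagonal entries are nonpositive, because an extra observation of $n$ can change the choice only to $n$. So for $0<h\le1/k$ the matrix $I-hL$ is column stochastic, and
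\begin{equation}\label{eq:l1}
|v-hLv|\le|v|,\qquad |v+hLv|\ge2|v|-|v-hLv|\ge|v|.
\end{equation}
The same holds for any average of such matrices. The difference $\delta=p-q$ satisfies $\dot\delta=-\bar L\delta-\delta$, where $\bar L$ is the average of $L$ on the segment from $q$ to $p$. Hence $|\delta(t)|\le e^{-t}|\delta(0)|$.

If $e_r$ is robust, then $(e_r,e_r)$ is asymptotically stable, since $\dot p_m+\dot q_m\le-(p_m+q_m)/2$ nearby for $m\ne r$. Let $B$ be the complement of the basins of these states. It is compact and forward invariant, and its intersection with the diagonal is a copy of $\Lambda$.

Suppose that $B$ has positive measure. So do its forward images, which approach the diagonal. By Fubini's theorem, there are arbitrarily small $\delta_0\in Z$ for which
\[
B_0=\{x:(x+\delta_0/2,\;x-\delta_0/2)\text{ is an interior state in }B\}
\]
has positive measure in $\Delta$. For the solution starting at $(x+\delta_0/2,x-\delta_0/2)$, write $\chi_t(x)=(p(t)+q(t))/2$.

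\emph{Step 2: The map $\chi_t$ is injective.} Take two different solutions $(p,q)$ and $(\tilde p,\tilde q)$ of this form, and set
\[
\alpha=e^t\bigl[(p-\tilde p)+(q-\tilde q)\bigr],\qquad \beta=e^t\bigl[(p-\tilde p)-(q-\tilde q)\bigr].
\]
Then $\alpha(0)\ne0$ and $\beta(0)=0$. Let $L_1$ and $L_2$ be the averages of $L$ on the segments $[\tilde p,p]$ and $[\tilde q,q]$. With $\hat L=(L_1+L_2)/2$ and $R=(L_1-L_2)/2$,
\[
\dot\alpha=\hat L\alpha+R\beta,\qquad\dot\beta=-\hat L\beta-R\alpha .
\]
By Step 1, $\|R\|\le C|\delta_0|e^{-t}$ for a constant $C$. Choose $\delta_0$ with $C|\delta_0|<1/2$. By \eqref{eq:l1}, the right derivatives of the norms satisfy $|\alpha|'\ge-\|R\||\beta|$ and $|\beta|'\le\|R\||\alpha|$. As long as $|\beta|\le|\alpha|$ and $\alpha\neq0$, this gives $(\log|\alpha|)'\ge-\|R\|$ and $(|\beta|/|\alpha|)'\le2\|R\|$. So $|\beta|<|\alpha|$ for all $t\geq0$, and $\chi_t$ is injective.

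\emph{Step 3: Volume.} The same estimates apply to the linearized equations, with $L_1=L(p)$ and $L_2=L(q)$. Thus the derivative $\chi_t'(x)$ is invertible on $Z$, and the linearized solutions satisfy $\beta=\Gamma_t\alpha$ for a linear map $\Gamma_t$ on $Z$ with $\|\Gamma_t\|\le1$. It follows that
\begin{align*}
\frac{d}{dt}\log\det\chi_t'&=\operatorname{tr}_Z(\hat L+R\Gamma_t)-(M-1)=\dv F(\chi_t)+O(e^{-t}),\\
\frac{d}{dt}\log(\chi_t)_m&=\frac{p_mf_m(p)+q_mf_m(q)}{p_m+q_m}-1=f_m(\chi_t)-1+O(e^{-t}).
\end{align*}
By \eqref{eq:liou} and a change of variables,
\[
\nu(\chi_TB_0)=\int_{B_0}\exp\Bigl(\int_0^T(D+\varepsilon G)(\chi_t(x))\,dt+O(1)\Bigr)d\nu(x).
\]
For $x\in B_0$, every limit of the occupation measures of $(p(t),q(t))$ is an invariant measure on the diagonal copy of $\Lambda$. By \eqref{eq:pos}, the exponent tends to infinity. Fatou's lemma now gives $\nu(\chi_TB_0)\to\infty$, although $\nu$ is finite. Hence $B$ is null, and instability follows as before. \qed

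\subsection{An Inequality for Symmetric Boolean Functions}\label{app:bool}

\begin{lem}\label{lem:boolean}
Let $h$ be a $\{0,1\}$-valued symmetric function of $k\ge2$ i.i.d.\ random variables with finite range. Let $\sigma$ be the expected variance of $h$ conditional on all variables but the first. Then
\[
k\sigma\ge\Var h+\frac{(\Var h)^2}{8k^2}.
\]
\end{lem}

\begin{proof}
Let $h=\sum_{S\subseteq\{1,\dots,k\}}h_S$ be the orthogonal (Hoeffding) decomposition, and put $\iota=\sum_{S\supseteq\{1,2\}}\E h_S^2$. We have $\Var h=\sum_{S\ne\emptyset}\E h_S^2$ and, by symmetry, $k\sigma=\sum_S|S|\,\E h_S^2$. Hence $k\sigma\ge\Var h+\iota$. In particular $\sigma\ge\Var h/k$, so it suffices to prove that $\sigma^2\le8\iota$.

Write $h(x,y)$ for $h$ as a function of its first two arguments, and put
\[
d(x,x';y,y')=h(x,y)-h(x',y)-h(x,y')+h(x',y').
\]
For independent arguments, $\E d^2=4\iota$. As $d$ is an integer, $\Pr(d\ne0)\le4\iota$.

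Let $x,x',v,y,y',v'$ be independent copies of one variable, and use the same values of the last $k-2$ arguments throughout. Consider the event
\[
h(x,v)=1,\quad h(x',v)=0,\qquad h(y,v')=1,\quad h(y',v')=0.
\]
Given the last $k-2$ arguments, its two halves are independent and have the same conditional probability, whose mean is $\sigma$. By Jensen's inequality, the event has probability at least $\sigma^2$. On this event, $d(x,x';v,y')=0$ forces $h(x,y')=1$, while $d(y,y';v',x)=0$ forces $h(y',x)=0$. Since $h$ is symmetric, one of these two double differences is nonzero. Therefore $\sigma^2\le8\iota$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}, Part 1}\label{app:part1}

\emph{Step 1: Coordinates.} Let $\mathcal I$ be the set of pairs $j=(i,U)$, where $U$ is an upper set of $A_i$ other than $\emptyset$ and $A_i$. Write $P_j=p_i(U)$ and $W_j=w_i(p)(U)$, so that $\dot P_j=W_j-P_j$. Let $\varphi(y)=y(1-y)$.

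Fix $j=(i,U)$, and let $h$ be the indicator of $g_i\in U$. For a draw $d$ in the sample, let $U_d$ be the set of values of that draw for which $h=1$, given all the other draws. It is an upper set, since $g_i$ is monotone. For $l=(i',U')\in\mathcal I$, define
\[
J_{jl}(p)=\sum_{d\text{ drawn from population }i'}\Pr(U_d=U')\ \ge0 .
\]
Let $v=(v_i)$ be a tangent vector to $X$, and put $V_l=v_{i'}(U')$. By the product rule, and since $v_{i'}(\emptyset)=v_{i'}(A_{i'})=0$, the derivative of $W_j$ in the direction $v$ is $\sum_lJ_{jl}V_l$. The linearization of \eqref{eq:gen} along a trajectory is therefore
\begin{equation}\label{eq:var}
\dot V=JV-V.
\end{equation}
In particular, $V=\dot P$ solves \eqref{eq:var}.

The sum $\sum_lJ_{jl}\varphi(P_l)$ equals the sum, over the draws $d$, of the expected variance of $h$ conditional on all draws but $d$. The Efron--Stein inequality says that the variance of a function of independent variables is at most the sum of such terms. Applying it to the draws within each observation, conditional on the other observations, shows that the sum is at least $k_i\sigma$. Here $\sigma$ is as in Lemma \ref{lem:boolean}, with the observations as variables. Let $K=8\max_ik_i$. Since $\Var h=\varphi(W_j)$, the lemma gives
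\begin{equation}\label{eq:MS}
\sum_lJ_{jl}\varphi(P_l)\ge\varphi(W_j)+8\varphi(W_j)^2/K^2 .
\end{equation}

\emph{Step 2: A lower bound on sensitivity.} Define
\[
\psi_j(p)=\max\{\varphi(P_j),\,K|W_j-P_j|\}.
\]
The vector $\psi(p)$ vanishes exactly on $\mathcal E$. Put $\eta_j=\varphi(P_j)^2/K^2$ if $K|\dot P_j|\le\varphi(P_j)$, and $\eta_j=0$ otherwise. We claim that along every trajectory, at almost every time,
\begin{equation}\label{eq:sub}
\dot\psi_j\le(J\psi)_j-\psi_j-\eta_j .
\end{equation}
Both terms in the maximum are Lipschitz in time. So at almost every time, $\dot\psi_j$ equals the derivative of any term that attains the maximum.

If $K|\dot P_j|>\varphi(P_j)$, then \eqref{eq:sub} holds because $\dot P$ solves \eqref{eq:var} and $J\ge0$. If $K|\dot P_j|\le\varphi(P_j)$, then $\varphi(W_j)\ge\varphi(P_j)-|W_j-P_j|\ge\varphi(P_j)/2$. Using \eqref{eq:MS}, we get
\begin{align*}
\frac{d}{dt}\varphi(P_j)&=\varphi(W_j)-\varphi(P_j)+(W_j-P_j)^2\\
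&\le\sum_lJ_{jl}\varphi(P_l)-\frac{2\varphi(P_j)^2}{K^2}-\varphi(P_j)+\frac{\varphi(P_j)^2}{K^2},
\end{align*}
which again gives \eqref{eq:sub}.

Let $V$ solve \eqref{eq:var}, let $c>0$, and put $Y=e^t(V-c\psi)$. By \eqref{eq:sub},
\begin{equation}\label{eq:Y}
\dot Y\ge JY+ce^t\eta\qquad\text{almost everywhere}.
\end{equation}
Since $J\ge0$, Gronwall's inequality applied to the negative parts shows that once $Y\ge0$, this remains true. From then on every coordinate of $Y$ is nondecreasing. In particular, the closed set
\[
\Omega=\{(p,V)\in X\times\mathbb R^{\mathcal I}:V\ge\psi(p)/K\}
\]
is forward invariant under \eqref{eq:gen} and \eqref{eq:var}.

\emph{Step 3: Every recurrent point of $\Omega$ has $p\in\mathcal E$.} Suppose that $(p(t_n),V(t_n))\to(p(0),V(0))\in\Omega$ for some $t_n\to\infty$, and that $\psi(p(0))\ne0$. Let $c(t)$ be the minimum of $V_j/\psi_j$ over the coordinates with $\psi_j>0$ at time $t$, with $\min\emptyset=\infty$. Then $c:=c(0)$ is positive and finite, and $c(t)$ is nondecreasing by Step 2. A coordinate that attains the minimum at time $0$ shows that $\limsup_nc(t_n)\le c$. So $c(t)=c$ for all $t$.

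Hence some coordinate $j$ satisfies $V_j=c\psi_j>0$ at arbitrarily large times. As $Y_j$ is nonnegative and nondecreasing, it vanishes identically. By \eqref{eq:Y}, $\eta_j=0$ almost everywhere, and so by continuity
\[
K|\dot P_j|\ge\varphi(P_j)\qquad\text{for all }t\ge0.
\]
Thus $\psi_j=K|\dot P_j|$, and $P_j$ is not constant. Once $P_j$ is in $(0,1)$ it stays there, because $-P_j\le\dot P_j\le1-P_j$, and from then on $\dot P_j$ never vanishes. So $P_j$ is monotone and not constant. This contradicts recurrence.

\emph{Step 4: Averaging.} Let $v$ be the tangent vector that moves a unit mass from the least action to the greatest action in every population. Take a nondegenerate segment $\{x+sv:s\in[s_0,s_1]\}\subseteq X$, and put $V(t,s)=\partial_sP(t;x+sv)$. Every coordinate of $V(0,s)$ equals $1$, and $\psi_j\le K$. So $(p,V)$ stays in $\Omega$. Moreover $V_j\ge0$, and for all $t$,
\[
\int_{s_0}^{s_1}V_j(t,s)\,ds=P_j(t;x+s_1v)-P_j(t;x+s_0v)\le1 .
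\]
Let $\pi_T$ be the distribution of $(p,V)$ when $(t,s)$ is uniform on $[0,T]\times[s_0,s_1]$. By the last display, the family $(\pi_T)$ is tight. Any weak limit as $T\to\infty$ is an invariant probability measure on $\Omega$. By the Poincar\'e recurrence theorem and Step 3, it is concentrated on $\{p\in\mathcal E\}$. Therefore the mean of $\dist(p,\mathcal E)$ under $\pi_T$ tends to zero. Integrating over all lines parallel to $v$, with bounded convergence, gives the limit in Part 1.

By Fatou's lemma, the initial states whose trajectories have no limit point in $\mathcal E$ form a null set. A Lyapunov stable mixed state would have a neighborhood of such initial states. \qed

\subsection{Proofs of Theorem \ref{thm2}, Part 2, and Corollary \ref{cor}}\label{app:part2}
For $a\in\mathcal E$, let $\mathcal I_a=\{(i,U)\in\mathcal I:a_i\notin U\}$. The \emph{upward graph} of $a$ has vertex set $\mathcal I_a$, with an edge $l\to j$ whenever $J_{jl}(a)>0$. A loop counts as a cycle. The \emph{downward graph} is defined in the same way after reversing all the orders. This reversal keeps the rules $g_i$ monotone, so the next two lemmas have downward versions.

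\begin{lem}\label{lem:acyclic}
Suppose that the upward graph of $a$ has no cycle. If the total share of actions $b\not\le a_i$, summed over the populations $i$, is ever sufficiently small, then it stays small and tends to zero. If neither graph has a cycle, then $a$ is asymptotically stable.
\end{lem}

\begin{proof}
Call a draw from population $i'$ \emph{high} if it is not $\le a_{i'}$. The high actions form an upper set that excludes $a_{i'}$, and every upper set that excludes $a_{i'}$ consists of high actions. So the total share of high actions is within constant factors of $\sum_{l\in\mathcal I_a}P_l$.

Let $j=(i,U)\in\mathcal I_a$. If no draw is high, then $g_i\le a_i$, so $g_i\notin U$. Suppose that exactly one draw $d$ is high and $g_i\in U$. Raising the other draws to their values under $a$ shows that draw $d$ lies in the set $U_d$ computed at the state $a$. This set excludes $a_{i'}$, where $i'$ is the population of $d$. Hence, for a constant $C$,
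\[
W_j\le\sum_{l\in\mathcal I_a}J_{jl}(a)P_l+C\Bigl(\sum_{l\in\mathcal I_a}P_l\Bigr)^2 .
\]
The restriction $J_a$ of $J(a)$ to $\mathcal I_a$ is nilpotent. The row vector $\omega=\sum_{r\ge0}\mathbf 1^{\top}(2J_a)^r$ is positive and satisfies $\omega J_a\le\omega/2$. So $H=\sum_{j\in\mathcal I_a}\omega_jP_j$ satisfies $\dot H\le-H/2+C'H^2$ for a constant $C'$. This proves the first claim. Applying it in both directions proves the second.
\end{proof}

\begin{lem}\label{lem:cycle}
Suppose that the upward graph of $a$ has a cycle. Let $\mu$ be a limit of the occupation measures of an interior trajectory along some sequence $T_n\to\infty$. If $\mu$ is concentrated on pure states $a'\ge a$, then $\mu(\{a\})=0$.
\end{lem}

\begin{proof}
Take a cycle with $r$ edges, and let $l\to j$ be one of them, with $l=(i',U')$ and $j=(i,U)$. Some draw $d$ has $U_d=U'$ at the state $a$. By symmetry, so does the draw for the same opponent position in another observation. By monotonicity, $g_i\in U$ whenever one of these two draws is in $U'$ and every other draw is at least its value under $a$.

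Let $Q=p_{i'}(\{b:b\ge a_{i'}\})$ and $Q'=p_{i'}(\{b\in U':b\ge a_{i'}\})$. Let $\Pi$ be the probability that all draws other than these two are at least their values under $a$. Since $Q'\le P_l$,
\[
W_j\ge\Pi\cdot\bigl(2P_lQ-(Q')^2\bigr)\ge\rho_{lj}P_l,\qquad\text{where}\quad\rho_{lj}:=\Pi\cdot(2Q-Q').
\]
The function $\rho_{lj}$ is continuous and nonnegative. It equals $2$ at $a$, and it is at least $1$ at every pure state $a'\ge a$. Let $\Psi$ be the sum of $\log P_j$ over the vertices of the cycle. By the inequality of arithmetic and geometric means, with sums and products over the edges of the cycle,
\[
\dot\Psi\ge\sum_{l\to j}\rho_{lj}\frac{P_l}{P_j}-r\ge r\Bigl[\Bigl(\prod_{l\to j}\rho_{lj}\Bigr)^{1/r}-1\Bigr].
\]
Thus $\liminf_n\Psi(T_n)/T_n\ge r\mu(\{a\})$. Since $\Psi\le0$, we get $\mu(\{a\})=0$.
\end{proof}

\begin{proof}[Proof of Part 2]
By Part 1, there is a sequence $T_n\to\infty$ along which the time average of $\dist(p(t;x),\mathcal E)$ tends to zero for almost every $x$. Fix such an interior $x$. Along a subsequence, its occupation measures converge to a measure $\mu$ on $\mathcal E$. Every state in the support of $\mu$ is a limit point of the trajectory. If one of them is asymptotically stable, the trajectory converges to it.

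Suppose that none is. By hypothesis, the support is then totally ordered. Let $a$ be its least element. By Lemma \ref{lem:cycle}, the upward graph of $a$ has no cycle. By Lemma \ref{lem:acyclic}, every pure limit point of the trajectory is $\le a$, so $\mu(\{a\})=1$. By the downward version of Lemma \ref{lem:cycle}, the downward graph of $a$ has no cycle either. Then $a$ is asymptotically stable by Lemma \ref{lem:acyclic}, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
With one population and linearly ordered actions, all pure states are ordered. With two players, the second player's action in a pure stationary state is a nondecreasing function of the first player's action. So $\mathcal E$ is totally ordered in Case 1, as it is in Case 2. In Case 3, a single observation cannot change the best response at a strict equilibrium once samples are large. Both graphs of every $a\in\mathcal E$ then have no edges, and $a$ is asymptotically stable by Lemma \ref{lem:acyclic}.
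\end{proof}

\subsection{Proof of Theorem \ref{thm3}}\label{app:three}
Read the labels modulo $3$. Consider a sample with $y\ge1$ observations of $m$ and $k-y$ observations of $m-1$. In Table \ref{tab}, action $m$ earns $k^2-k+y$ against this sample. Action $m-1$ earns $k(k-y)$ and action $m+1$ earns $(k-1)y$, both at most $k^2-k$. So $m$ is the unique best response, and this remains true in nearby games. Every other sample contains all three actions. Hence
\[
w_m=(p_{m-1}+p_m)^k-p_{m-1}^k+p_1p_2p_3\,r_m(p)
\]
for polynomials $r_m$. In particular $f_m=w_m/p_m$ is a polynomial, and \eqref{eq:one} and \eqref{eq:div} remain valid.

\emph{Part 1.} In the interior, the time derivative of $\log(p_1p_2p_3)$ is $H=\sum_m(f_m-1)\ge-3$. At the vertex $e_m$ we have $f_m=1$, $f_{m+1}=k$ and $f_{m-1}=0$, so $H=k-2>0$. On the edge between $e_{m-1}$ and $e_m$ we have $\dot p_{m-1}=p_{m-1}^k-p_{m-1}$. So every invariant measure on the boundary is concentrated on the vertices.

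By Lemma \ref{lem:avg} and continuity, there are $T>0$, $\lambda>1$ and $c_0>0$ with the following property: whenever $p_1p_2p_3\le c_0$, this product is multiplied by at least $\lambda$ over the next $T$ units of time. Over any period of length at most $T$, it is multiplied by at least $e^{-3T}$. So every interior trajectory eventually satisfies $p_1p_2p_3\ge c_0e^{-6T}$ at all times.

\emph{Part 2.} Let $k=3$. Rotate the labels so that the sample with one observation of each action leads to action $1$. Then
\[
f_m=p_m^2+3p_mp_{m-1}+3p_{m-1}^2+6p_2p_3\,\mathbf 1\{m=1\},
\]
and in the interior
\[
D=\sum_m\bigl(2p_m^2+3p_mp_{m-1}\bigr)-2=-(p_1p_2+p_2p_3+p_3p_1)<0 .
\]
By \eqref{eq:div}, the flow strictly contracts the measure with density $1/(p_1p_2p_3)$. Hence there is no periodic orbit or homoclinic loop in the interior, since either would enclose an invariant region of positive and finite measure.

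An interior stationary state satisfies $f_2=f_3=1$. The function $f_2$ depends only on $p_1$ and $p_2$, and has positive partial derivatives in both. With $s=p_2+p_3$ we have $f_3=s^2+sp_2+p_2^2$, which has positive partial derivatives in $s$ and $p_2$. So raising $p_2$ while keeping $f_2=f_3=1$ lowers both $p_1$ and $s$, whereas $p_1+s=1$. There is therefore at most one interior stationary state $p^*$. The same sign argument, applied to a tangent vector, shows that the linearization at $p^*$ is nonsingular.

By Part 1, the limit set of an interior trajectory is a compact subset of the interior. By the Poincar\'e--Bendixson theorem, it is a stationary state or a periodic orbit, or it contains a homoclinic loop. So $p^*$ exists and attracts every interior trajectory. In particular it is not a saddle. Its linearization is nonsingular and has trace $D(p^*)<0$, so $p^*$ is asymptotically stable. \qed

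\end{document}
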